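# Optimal PAC Stabilization of Top Responsive Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliwinski and Zick proved that Top Responsive hedonic games with informative representation are efficiently PAC stabilizable, using $O(\frac{n^4}{\varepsilon}\log\frac n\delta)$ samples. The framework of Jha and Zick lowers this to $O(\frac1\varepsilon(n\log\frac1\varepsilon+\log\frac1\delta))$. We show that the sample complexity of the problem is $\Theta(\frac1\varepsilon(n+\log\frac1\delta))$. The upper bound is attained by a deterministic polynomial-time algorithm, and holds for the strict core as well. The lower bound holds already for the core of $\mathcal B$-games. We also show that consistency with the sample, on which the previous best bound rests, does not suffice for the optimal rate.

## 1 Introduction

In a hedonic game, each agent ranks the coalitions she may belong to, and the goal is to partition the agents so that no group would rather leave and form a coalition of its own. A full ranking has exponential size, so a designer will rarely have access to it. Sliwinski and Zick [15] proposed working from data instead. The designer sees the agents' values for some random coalitions, and must output a partition that a fresh random coalition is unlikely to block. Such a partition is called *PAC stable*.

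Their main theorem [15, Theorem 4.10] concerns Top Responsive games, in which an agent judges a coalition primarily by her favorite subset of it. These games cannot be learned from polynomially many samples. Nevertheless, if the utilities are *informative*, meaning that they allow favorite subsets to be compared, a PAC stable partition can be found efficiently. Each sample requires a whole coalition to report its values, which leads to the question studied here:

> *How many coalitions must one observe in order to stabilize a Top Responsive game?*

### 1.1 Our Contributions

We answer this question up to a constant factor, simultaneously in the number of agents $n$, the error $\varepsilon$ and the confidence parameter $\delta$ (see Table 1).

Our main result, Theorem 4.2, is a deterministic polynomial-time algorithm that uses $O(\frac1\varepsilon(n+\log\frac1\delta))$ samples. Its guarantee is stronger than PAC stability, since it also covers coalitions whose members only weakly prefer to deviate. Proposition 4.1 gives a matching lower bound for ordinary PAC stability, against all algorithms. Proposition 4.8 shows that an algorithm that merely avoids being blocked by its samples can need $\Omega(\frac n\varepsilon\log\min\{n,\frac1\varepsilon\})$ of them. Thus no sharper analysis of arbitrary consistent solvers could yield our bound.

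| **Result** | **Samples** | **Solution concept** |
|---|---|---|
| Sliwinski and Zick [15] | $O(\frac{n^4}{\varepsilon}\log\frac n\delta)$ | core |
| Jha and Zick [13] | $O(\frac1\varepsilon(n\log\frac1\varepsilon+\log\frac1\delta))$ | core |
| Theorem 4.2 | $O(\frac1\varepsilon(n+\log\frac1\delta))$ | strict core |
| Proposition 4.1 | $\Omega(\frac1\varepsilon(n+\log\frac1\delta))$ | core |

Table 1: Sample bounds for Top Responsive games with informative representation.

### 1.2 Related Work

Alcalde and Revilla [1] introduced top responsiveness, along with the Top Covering Algorithm, which finds a core stable partition under full information. Dimitrov and Sung [8] showed that the strict core is non-empty too, and Aziz and Brandl [3] discuss the connection with $\mathcal B$-games. PAC stability was first studied for transferable utility games by Balcan, Procaccia and Zick [4]. Following [15], it has been investigated for hedonic games on graphs [12], for other preference classes and restricted distributions [10], and on voting data [14]. The variant with weakly blocking coalitions is suggested in [12] for games on trees.

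The closest work is that of Jha and Zick [13]. They prove that every consistent solver PAC stabilizes with $O(\frac1\varepsilon(n\log\frac1\varepsilon+\log\frac1\delta))$ samples, apply this to Top Responsive games, and leave lower bounds open. A union bound over all partitions gives the same expression with $\log n$ in place of $\log\frac1\varepsilon$. In classification, the analogous logarithm is necessary for some consistent learners [2]. For some classes it is necessary for all proper learners, while stable compression schemes avoid it [6].

We build on several known ideas. Repeatedly removing a group that is best for all its members comes from [1, 5]. Intersecting samples that share a favorite subset comes from [15]. Our analysis uses the double sample of Vapnik and Chervonenkis [16], and a double count of violated constraints in the spirit of [7, 11]. The lower bound adapts the argument of [9]. The new ingredients are the groups that we remove, called *atoms*, and an encoding of the algorithm's outputs based on a laminar family (Lemma 4.7).

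## 2 Preliminaries

The set of players is $N=\{1,\dots,n\}$, and *coalitions* are its nonempty subsets. Player $i$ has a complete and transitive preference $\succeq_i$ over the coalitions containing her, with strict part $\succ_i$ and indifference $\simeq_i$. It is represented by a real-valued function $v_i$. For a partition $\pi$ of $N$, the part containing $i$ is $\pi(i)$. We write $[k]=\{1,\dots,k\}$.

### 2.1 The Core and the Strict Core

A coalition $S$ *core blocks* $\pi$ if $S\succ_i\pi(i)$ for all $i\in S$. It *weakly blocks* $\pi$ if $S\succeq_i\pi(i)$ for all $i\in S$, with at least one strict preference. The *core* and the *strict core* consist of the partitions with no core blocking and no weakly blocking coalition, respectively.

We use a notion that covers both. A coalition $S$ *challenges* $\pi$ if $S\notin\pi$ and $S\succeq_i\pi(i)$ for all $i\in S$. Every coalition that core blocks or weakly blocks $\pi$ also challenges it.

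### 2.2 Representing Top Responsive Games

A game is *Top Responsive* if the following hold for every player $i$ and all coalitions $S,T$ containing $i$.

* **(T1)** Among the subsets of $S$ that contain $i$, there is a unique $\succeq_i$-best one. It is called the *choice set* and denoted $ch(i,S)$.
* **(T2)** If $ch(i,S)\succ_i ch(i,T)$, then $S\succ_i T$.
* **(T3)** If $ch(i,S)=ch(i,T)$ and $S\subsetneq T$, then $S\succ_i T$.

An immediate consequence of (T1) is
$$ch(i,S)\subseteq X\subseteq S\ \Longrightarrow\ ch(i,X)=ch(i,S).\tag{1}$$

The representation is *informative* if the values $v_i(S)$ and $v_i(T)$ tell us whether $ch(i,S)\succ_i ch(i,T)$ and whether $ch(i,S)=ch(i,T)$. This is the model of [15], where different choice sets fall in different "buckets" of values, and whose algorithm uses the equality test in its lines 12 and 17. We count each test as one step. With arbitrary representations the class is not PAC stabilizable [15, Proposition 4.8].

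## 3 Strict PAC Stability in Hedonic Games

An algorithm receives coalitions $S_1,\dots,S_m$, drawn independently from an unknown distribution $\mathcal D$, together with the values $v_i(S_j)$ for $i\in S_j$. As in [15], a partition $\pi$ is *$\varepsilon$-PAC stable* if $\Pr_{S\sim\mathcal D}[S\text{ core blocks }\pi]<\varepsilon$. We call it *strictly $\varepsilon$-PAC stable* if
$$\Pr_{S\sim\mathcal D}[S\text{ challenges }\pi]<\varepsilon.$$

An algorithm *(strictly) $(\varepsilon,\delta)$-PAC stabilizes* a class if, for every game in the class and every $\mathcal D$, its output is (strictly) $\varepsilon$-PAC stable with probability at least $1-\delta$. The definition in [15] also accepts a correct report that the core is empty. For Top Responsive games such a report is never correct [1].

Following [13], a *consistent solver* for a class is an algorithm whose output is never core blocked by one of its samples, whichever game in the class produced the values.

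## 4 The Sample Complexity of Stabilization

We begin with the lower bound, then give an algorithm that matches it, and finally compare this algorithm with general consistent solvers.

### 4.1 $\mathcal B$-games

In a $\mathcal B$-game, each player strictly ranks all players. She compares coalitions by their best member, and prefers the smaller coalition when the best members coincide. If $i$ gives distinct integer scores $r_i(j)$ to the players $j\in N$, her preference is represented by
$$v_i(S)=\max_{j\in S}r_i(j)+\frac{n-|S|}{n}.\tag{2}$$
Here $ch(i,S)=\{i,j\}$, where $j$ is the best member of $S$ (possibly $j=i$), and the game is Top Responsive. The representation is informative because $\lfloor v_i(S)\rfloor=r_i(j)$.

**Proposition 4.1.** *Let $n\ge2$ and $0<\varepsilon,\delta\le\frac18$. If a possibly randomized algorithm $(\varepsilon,\delta)$-PAC stabilizes $\mathcal B$-games with representation (2) using $m$ samples, then*
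$$m\ \ge\ \max\left\{\frac{\lfloor n/2\rfloor}{16\varepsilon},\ \frac1{2\varepsilon}\ln\frac1{2\delta}\right\}=\Omega\left(\frac{n+\log(1/\delta)}{\varepsilon}\right).$$

*Proof.* Take $h$ disjoint pairs of players $\{a_g,b_g\}$, $g\in[h]$, and independent uniform signs $\sigma_g\in\{-1,1\}$. Set $r_i(i)=0$ for all $i$, set $r_{a_g}(b_g)=r_{b_g}(a_g)=\sigma_g$, and set $r_i(j)=-1-j$ in all other cases. Given $p\le\frac1{2h}$, let $\mathcal D$ assign probability $p$ to each $\{a_g\}$ and each $\{a_g,b_g\}$, and add the remaining probability to $\{a_1\}$.

Call a partition $\pi$ *wrong on $g$* if $\sigma_g=1$ and $\pi(a_g)=\{a_g\}$, or if $\sigma_g=-1$ and $\pi(a_g)\ne\{a_g\}$. In the first case $\{a_g,b_g\}$ core blocks $\pi$, and in the second $\{a_g\}$ does.

Call $g$ *unseen* if $\{a_g,b_g\}$ is not sampled. Conditioned on the algorithm's input and random bits, the signs of the unseen indices are independent and uniform. So with conditional probability at least $\frac12$, the output is wrong on at least half of the unseen indices.

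First take $h=1$ and $p=\varepsilon$. The algorithm fails with probability at least $\frac12(1-\varepsilon)^m\ge\frac12e^{-2\varepsilon m}$. This must be at most $\delta$, which gives the second bound.

Next take $h=\lfloor n/2\rfloor$ and $p=4\varepsilon/h$, and suppose that $m\le h/(16\varepsilon)$. The expected number of seen indices is at most $mhp\le h/4$, so with probability at least $\frac12$ at least $h/2$ indices are unseen. Hence, with probability at least $\frac14>\delta$, the output is wrong on at least $h/4$ indices, and its blocking probability is at least $hp/4=\varepsilon$. The failure probability therefore exceeds $\delta$ for some fixed choice of signs, a contradiction. □

### 4.2 Top Responsive Games

**Theorem 4.2.** *Let $\varepsilon,\delta\in(0,1)$. Top Responsive games with informative representation are strictly $(\varepsilon,\delta)$-PAC stabilized by a deterministic algorithm that uses*
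$$m=2\left\lceil\frac8\varepsilon\left(2n+\left\lceil\log_2\tfrac1\delta\right\rceil\right)\right\rceil$$
*samples and runs in time $O(m^2n^3)$.*

The algorithm builds coalitions from the first half of the sample. The second half can only prevent it from forming some of them. As a result, the first half leaves at most $2^n$ possible outputs, so an output with few challengers in the second half is likely to be strictly PAC stable. The main work is to show that the second half contains only $O(n+\log\frac1\delta)$ challengers, however large it is. Throughout the proof we fix a Top Responsive game.

**Atoms.** A coalition $X$ is *closed in* $S$, written $X\sqsubseteq S$, if $X\subseteq S$ and $ch(i,X)=ch(i,S)$ for all $i\in X$. This relation is transitive, and (T3) gives
$$X\sqsubseteq S\text{ and }X\ne S\ \Longrightarrow\ X\succ_iS\text{ for all }i\in X.\tag{3}$$
Two coalitions $X,Y$ *agree* if $X\cap Y\neq\emptyset$ and $ch(i,X)=ch(i,Y)$ for all $i\in X\cap Y$.

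For a family $\mathcal A$ of coalitions, let $W(\mathcal A)$ consist of the coalitions $X$ that can be written as
$$X=T_1\cap\dots\cap T_r,\qquad r\ge 1,\quad T_1,\dots,T_r\in\mathcal A,\quad X\sqsubseteq T_1,\ \dots,\ X\sqsubseteq T_r.$$
We call $T_1,\dots,T_r$ *witnesses* of $X$. Note that $\mathcal A\subseteq W(\mathcal A)$, and that $W(\mathcal A)\subseteq W(\mathcal S)$ whenever $\mathcal A\subseteq\mathcal S$. An *atom* of $\mathcal A$ is a $\sqsubseteq$-minimal member of $W(\mathcal A)$. Thus for every $Y\in W(\mathcal A)$ there is an atom $X\sqsubseteq Y$.

**Lemma 4.3.** *If an atom $X$ of $\mathcal A$ agrees with $Y\in W(\mathcal A)$, then $X\sqsubseteq Y$. In particular, two atoms of $\mathcal A$ that agree are equal.*

*Proof.* For $i\in X\cap Y$, the set $ch(i,X)=ch(i,Y)$ lies in $X\cap Y$. By (1), $X\cap Y$ is closed in both $X$ and $Y$. It is therefore closed in all witnesses of $X$ and of $Y$, and it is their intersection. So $X\cap Y\in W(\mathcal A)$, and minimality gives $X=X\cap Y\sqsubseteq Y$. □

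**The algorithm.** Write $X\trianglerighteq_iY$ if $ch(i,X)=ch(i,Y)$ or $ch(i,X)\succ_i ch(i,Y)$. If both $X\trianglerighteq_iY$ and $Y\trianglerighteq_iX$ hold, the two choice sets are equal.

Given $R\subseteq N$ and a family $\mathcal S$, a coalition $X$ is *$(R,\mathcal S)$-top* if $X\subseteq R$ and
$$X\trianglerighteq_iY\quad\text{for all }Y\in W(\mathcal S)\text{ with }Y\subseteq R,\text{ and all }i\in X\cap Y.$$
Three properties follow directly from the definition.

* **(P1)** An $(R,\mathcal S)$-top coalition $X$ is $(R',\mathcal S')$-top whenever $X\subseteq R'\subseteq R$ and $\mathcal S'\subseteq\mathcal S$.
* **(P2)** If $Y$ is $(R,\mathcal S)$-top and $X\sqsubseteq Y$, then $X$ is $(R,\mathcal S)$-top.
* **(P3)** Two intersecting $(R,\mathcal S)$-top members of $W(\mathcal S)$ agree.

**Algorithm 1** Finding a strictly PAC stable partition

```
Input: families 𝒜 ⊆ 𝒮 of coalitions, with their members' values
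1: R ← N, P ← ∅
2: while some atom of 𝒜 is (R,𝒮)-top do
3:     X ← the lexicographically first such atom
4:     P ← P ∪ {X}, R ← R \ X
5: end while
6: return P ∪ {R} if R ≠ ∅, and P otherwise
```

We denote the final value of $P$ by $P_{\mathcal A,\mathcal S}$, the final value of $R$ by $R^*$, and the output by $\pi_{\mathcal A,\mathcal S}$. The output is determined by $P_{\mathcal A,\mathcal S}$. For Theorem 4.2, $\mathcal S$ will be the set of all sampled coalitions, and $\mathcal A$ the set of those in the first half.

The families $W(\mathcal A)$ and $W(\mathcal S)$ may be exponentially large, but the algorithm does not need to list them.

**Lemma 4.4.** *If $|\mathcal S|\le m$, Algorithm 1 can be implemented in time $O(m^2n^3)$, accessing preferences only through the two tests of Section 2.2 applied to members of $\mathcal S$.*

*Proof.* For $T\in\mathcal A$ and $i\in T$, set $X_0=\{i\}$ and iterate
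$$\mathcal A_r=\{S\in\mathcal A: X_r\subseteq S\text{ and }ch(j,S)=ch(j,T)\text{ for all }j\in X_r\},\qquad X_{r+1}=\bigcap_{S\in\mathcal A_r}S.$$
By induction, $T\in\mathcal A_r$ and $X_r\subseteq X_{r+1}\subseteq T$. Within $n$ steps we reach $X_r=X_{r+1}$, and we call this set $K_{\mathcal A}(i,T)$.

We claim that $K=K_{\mathcal A}(i,T)$ is the least member of $W(\mathcal A)$, under inclusion, that contains $i$ and is closed in $T$. At the last step, for each $j\in K$, every $S\in\mathcal A_r$ contains $ch(j,S)=ch(j,T)$. Hence $K$ contains this set too. By (1), $K\sqsubseteq S$ for all $S\in\mathcal A_r$, so $K\in W(\mathcal A)$ and $K\sqsubseteq T$. Now let $Y\in W(\mathcal A)$ satisfy $i\in Y\sqsubseteq T$. Whenever $X_r\subseteq Y$, all witnesses of $Y$ belong to $\mathcal A_r$, and so $X_{r+1}\subseteq Y$. Thus $K\subseteq Y$, proving the claim.

The atoms of $\mathcal A$ are exactly the sets $K=K_{\mathcal A}(i,T)$ such that $K_{\mathcal A}(j,T)=K$ for all $j\in K$. Indeed, if $X$ is an atom with witness $T$ and $j\in X$, the claim gives $K_{\mathcal A}(j,T)\sqsubseteq X$, and so equality holds. Conversely, suppose that $K$ has the stated property and that $Y\in W(\mathcal A)$ is closed in $K$. For any $j\in Y$ we get $K=K_{\mathcal A}(j,T)\subseteq Y$, so $K$ is an atom.

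Finally, let $X\subseteq R$ be an atom with witness $S$. Then $X$ is $(R,\mathcal S)$-top if and only if $S\trianglerighteq_iT$ for all $T\in\mathcal S$ and $i\in X\cap T$ with $K_{\mathcal S}(i,T)\subseteq R$. Necessity follows by taking $Y=K_{\mathcal S}(i,T)$ in the definition. For sufficiency, suppose that $Y\in W(\mathcal S)$ has witness $T$ and $i\in Y\subseteq R$. Then $K_{\mathcal S}(i,T)\subseteq Y\subseteq R$ and $ch(i,Y)=ch(i,T)$.

There are at most $2mn$ sets $K_{\mathcal A}(i,T)$ and $K_{\mathcal S}(i,T)$, each computed in time $O(mn^2)$. In each of at most $n+1$ rounds, we mark those contained in $R$, and then test at most $mn$ atoms in time $O(mn)$ each. □

**Lemma 4.5.** *No coalition in $\mathcal A$ challenges $\pi_{\mathcal A,\mathcal S}$.*

*Proof.* Let $T\in\mathcal A$. Suppose first that $T$ meets a removed atom. Let $X$ be the first such atom, and $R$ the set from which it was removed. Then $T\subseteq R$, so $X\trianglerighteq_iT$ for all $i\in X\cap T$. If $ch(i,X)\succ_ich(i,T)$ for one of these players, then $X\succ_iT$ by (T2). Otherwise $X$ agrees with $T$, and $X\sqsubseteq T$ by Lemma 4.3. By (3), either $T=X$ or the members of $X$ strictly prefer $X$ to $T$. In no case is $T$ a challenger.

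Now suppose that $T\subseteq R^*$, and take an atom $X\sqsubseteq T$. Since the loop ended, $X$ is not $(R^*,\mathcal S)$-top. So there are $Y\subseteq R^*$ and $i\in X\cap Y$ such that $ch(i,Y)$ is different from, and weakly preferred to, $ch(i,X)=ch(i,T)$. By (T1), $ch(i,R^*)\succ_ich(i,T)$. By (T2), $R^*\succ_iT$. □

The next lemma shows that the order of removal is irrelevant, and that enlarging $\mathcal S$ can only cause atoms to be left out.

**Lemma 4.6.** *Let $P=P_{\mathcal A,\mathcal S}$, and let $R$ be obtained from $N$ by deleting the union of some members of $P$.*

1. *If $Y\in W(\mathcal S)$ is $(R,\mathcal S)$-top, then $Y$ agrees with a member of $P$ or is $(R^*,\mathcal S)$-top.*
2. *Every $(R,\mathcal S)$-top atom of $\mathcal A$ belongs to $P$.*
3. *$P_{\mathcal A,\mathcal S}\subseteq P_{\mathcal A,\mathcal A}$. Hence, for fixed $\mathcal A$, the output takes at most $2^n$ values as $\mathcal S$ varies.*

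*Proof.* For part 1, if $Y$ meets no member of $P$, then $Y\subseteq R^*\subseteq R$ and (P1) applies. Otherwise, let $X$ be the first removed atom that meets $Y$, and let $Q$ be the set from which it was removed. Then $Y\subseteq Q$. Also $X\subseteq R$, since $X$ meets $R$ and the members of $P$ are disjoint. As $X$ is $(Q,\mathcal S)$-top and $Y$ is $(R,\mathcal S)$-top, both $X\trianglerighteq_iY$ and $Y\trianglerighteq_iX$ hold for all $i\in X\cap Y$. So $X$ and $Y$ agree.

Part 2 follows from part 1 and Lemma 4.3, because no atom of $\mathcal A$ is $(R^*,\mathcal S)$-top.

For part 3, list $P_{\mathcal A,\mathcal S}$ as $X_1,X_2,\dots$ in order of removal, and suppose that $X_1,\dots,X_{l-1}\in P_{\mathcal A,\mathcal A}$. By (P1), $X_l$ is $(N\setminus\bigcup_{j<l}X_j,\mathcal A)$-top. Applying part 2 to the input $(\mathcal A,\mathcal A)$ gives $X_l\in P_{\mathcal A,\mathcal A}$. The count follows from $|P_{\mathcal A,\mathcal A}|\le n$. □

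**Counting challengers.** Fix a list $S_1,\dots,S_m$ of coalitions, possibly with repetitions, and let $\mathcal S$ be the set of its entries. For $A\subseteq[m]$, write
$$\mathcal S_A=\{S_j:j\in A\},\qquad F(A)=\{j\in[m]:S_j\text{ challenges }\pi_{\mathcal S_A,\mathcal S}\}.$$
By Lemma 4.5, $F(A)\cap A=\emptyset$. The key step is that if $f$ challengers are mixed into $A$, then $A$ can be recovered from the mixture using fewer than $2n+f$ bits, regardless of $m$.

**Lemma 4.7.** *Let $B\subseteq[m]$ and $f\ge0$. At most $2^{2n-1+f}$ sets $A\subseteq B$ satisfy $|B\setminus A|=f$ and $B\setminus A\subseteq F(A)$.*

*Proof.* Call a coalition *listed* if it belongs to $\mathcal S_B$. Call $X\in W(\mathcal S_B)$ *firm* if $X\subseteq Y$ holds whenever $Y\in W(\mathcal S_B)$ agrees with $X$ and some $i\in X\cap Y$ satisfies
$$X\succ_iY,\qquad\text{or}\qquad X\simeq_iY\text{ and }Y\text{ is not listed}.\tag{4}$$
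These notions depend on $B$ and the game, but not on $A$. Let $A$ be a set as in the statement, and let $P$, $R^*$ and $\pi$ come from the run on $(\mathcal S_A,\mathcal S)$.

*Step 1: If firm coalitions $X,Y$ agree and $Y$ is not listed, then one contains the other.* Pick $i\in X\cap Y$. If $X\succeq_iY$, the firmness of $X$ gives $X\subseteq Y$. If $Y\succ_iX$, the firmness of $Y$ gives $Y\subseteq X$.

*Step 2: Every $X\in P$ is firm.* We have $X\in W(\mathcal S_A)\subseteq W(\mathcal S_B)$. Let $Y\in W(\mathcal S_B)$ agree with $X$, and let $i\in X\cap Y$ satisfy (4). Consider a witness $S_j$ of $Y$, with $j\in B$. If $S_j\ne Y$, then $X\succeq_iY\succ_iS_j$ by (3). If $S_j=Y$, then $Y$ is listed, and (4) gives $X\succ_iS_j$. Since $\pi(i)=X$, in both cases $j\notin F(A)$, and hence $j\in A$. It follows that $Y\in W(\mathcal S_A)$. As $X$ is an atom of $\mathcal S_A$, Lemma 4.3 gives $X\subseteq Y$.

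*Step 3: Recovering $P$ by yes/no questions.* The following procedure is used only for counting, so it may depend on the game. Start with $R=N$. Among the firm $(R,\mathcal S)$-top coalitions not yet asked about, take one of minimum size, breaking ties lexicographically, and ask whether it belongs to $P$. If it does, *accept* it and delete its players from $R$. If it does not, *reject* it. Repeat until there is nothing left to ask about.

The procedure accepts every member of $P$. Otherwise, let $X$ be the first member, in the order of removal by Algorithm 1, that is never accepted. At termination, $R$ contains $X$ and is disjoint from all earlier members. So $X$ is $(R,\mathcal S)$-top by (P1), and it is firm by Step 2. The procedure would therefore have asked about it, and accepted it.

*Step 4: The procedure asks at most $2n-1+f$ questions.* Suppose that $Y$ is rejected when the current set is $R$. We first observe that
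$$\text{no }X\in P\text{ satisfies }X\sqsubseteq Y.\tag{5}$$
Such an $X$ would be firm by Step 2, and $(R,\mathcal S)$-top by (P2). It would not have been asked about, since $X\subseteq R$. It would also be smaller than $Y$, since $Y\notin P$. This contradicts the choice of $Y$.

Next, $Y\notin\mathcal S_A$. Otherwise there would be an atom $X\sqsubseteq Y$ of $\mathcal S_A$, and (P2) together with Lemma 4.6(2) would give $X\in P$, contrary to (5). So every rejected listed coalition equals $S_j$ for some $j\in B\setminus A$. There are at most $f$ of these.

Now suppose that $Y$ is not listed. If $Y$ agrees with some $X\in P$, then one contains the other by Steps 1 and 2. The smaller of the two is closed in the larger, so (5) forces $Y\sqsubseteq X$. By Lemma 4.6(1), every rejected unlisted coalition is therefore either closed in a member of $P$, or $(R^*,\mathcal S)$-top.

Consider two rejected unlisted coalitions that intersect. Either both are closed in the same member of $P$, or both are $(R^*,\mathcal S)$-top. They agree by the definition of $\sqsubseteq$ in the first case, and by (P3) in the second. By Step 1, one contains the other. Thus the rejected unlisted coalitions and the members of $P$ together form a *laminar* family: any two of them are disjoint or nested. A laminar family of nonempty subsets of $N$ has at most $2n-1$ members. This completes Step 4.

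The procedure is a binary decision tree that does not depend on $A$. The leaf reached determines $P$, hence $\pi$ and $F(A)$, and hence $A=B\setminus F(A)$. So the sets $A$ in the statement reach distinct leaves of depth at most $2n-1+f$. A binary tree has at most $2^{2n-1+f}$ such leaves. □

*Proof of Theorem 4.2.* Let $f=2n+\lceil\log_2\frac1\delta\rceil$ and $k=\lceil8f/\varepsilon\rceil$, so that $m=2k$. Draw $S_1,\dots,S_{2k}$ from $\mathcal D$, and run Algorithm 1 on $(\mathcal S_{[k]},\mathcal S)$. The running time is given by Lemma 4.4.

We first bound the number of sampled challengers. For a fixed list of samples, count the pairs $A\subseteq B\subseteq[2k]$ with $|A|=k$, $|B|=k+f$ and $B\setminus A\subseteq F(A)$. Since $F(A)\cap A=\emptyset$, Lemma 4.7 gives
$$\sum_{|A|=k}\binom{|F(A)|}{f}\ \le\ \binom{2k}{k+f}2^{2n-1+f}\ \le\ \binom{2k}{k}2^{2n-1+f}.$$
The samples are i.i.d., and Algorithm 1 depends only on the two sets of coalitions it is given. Hence $|F(A)|$ has the same distribution for every $A$ of size $k$. Taking expectations yields $\mathbb E\binom{|F([k])|}{f}\le2^{2n-1+f}$. Since $\binom{4f}{f}\ge4^f$, Markov's inequality gives
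$$\Pr\big[|F([k])|\ge4f\big]\le2^{2n-1-f}.\tag{6}$$

Next, condition on $S_1,\dots,S_k$. By Lemma 4.6(3), the output lies in a fixed set $\Pi$ of at most $2^n$ partitions. Suppose that $\pi\in\Pi$ is not strictly $\varepsilon$-PAC stable. The number of its challengers among $S_{k+1},\dots,S_{2k}$ is binomial with mean $\mu\ge\varepsilon k\ge8f$. By the Chernoff bound, this number is below $4f\le\mu/2$ with probability at most $e^{-\mu/8}\le e^{-f}$. The probability that this happens for some such $\pi\in\Pi$ is at most
$$2^ne^{-f}\le2^{2n-1-f}.\tag{7}$$

Outside the events bounded in (6) and (7), the output is strictly $\varepsilon$-PAC stable. Their total probability is at most $2^{2n-f}\le\delta$. □

### 4.3 Consistent Solvers

As recalled in Section 1.2, for constant $\delta$ every consistent solver succeeds with $O(\frac n\varepsilon\log\min\{n,\frac1\varepsilon\})$ samples. A coupon collector argument, of the kind used for classifiers in [2], shows that this bound is tight for Top Responsive games.

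**Proposition 4.8.** *There is a constant $C$ such that the following holds whenever $\min\{n,\frac1\varepsilon\}\ge C$. Some consistent solver for Top Responsive games with informative representation, on some game and distribution, fails to be $\varepsilon$-PAC stable with probability at least $\frac12$ on a sample of size $m=\Omega(\frac n\varepsilon\log\min\{n,\frac1\varepsilon\})$.*

*Proof.* Let $d=\lfloor\min\{\frac n6,\frac1{8\varepsilon}\}\rfloor$ and $s=\lfloor\frac n{6d}\rfloor$. Form $s$ disjoint clusters of $6d$ players. Each has players $a_g,b_g$ for $g\in[d]$, and $c_r,t_r$ for $r\in[2d]$. Within each cluster define
$$X_{g,r}=\{a_g,b_g,c_r\},\qquad T_{g,r}=\{a_g,b_g,t_r\}.$$
Choose strict preferences in which larger coalitions are always better, and
$$X_{g,1}\prec_{a_g}T_{g,1}\prec_{a_g}X_{g,2}\prec_{a_g}T_{g,2}\prec_{a_g}\dots\prec_{a_g}T_{g,2d},$$
$$X_{g,2d}\prec_{b_g}T_{g,2d}\prec_{b_g}X_{g,2d-1}\prec_{b_g}T_{g,2d-1}\prec_{b_g}\dots\prec_{b_g}T_{g,1}.$$
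Then $ch(i,S)=S$ always, so the game is Top Responsive and every representation is informative. Fix one. Give each of the $4sd^2$ triples probability $p=\frac{2\varepsilon}{sd}$, for a total of $8d\varepsilon\le1$, and add the remaining probability to one of the triples $X_{g,r}$.

The solver first checks that every sample is one of these triples, with the values of this game. If so, it looks in each cluster for an injection $\rho:[d]\to[2d]$ such that every $X_{g,\rho(g)}$ was sampled and no $T_{g,\rho(g)}$ was. Where $\rho$ exists, it forms the coalitions $X_{g,\rho(g)}$ and leaves the rest of the cluster as singletons. Let $N'$ be the set of players still unassigned, with $N'=N$ if the check fails. The solver partitions $N'$ by running Algorithm 1 on the game restricted to $N'$, with $\mathcal A=\mathcal S$ the samples contained in $N'$.

This solver is consistent. Samples inside $N'$ are covered by Lemma 4.5. Any other sample is either a part of the output, or is $X_{g,r}$ or $T_{g,r}$ with $r\ne\rho(g)$. In the latter case the observed values show that $a_g$ or $b_g$ prefers $X_{g,\rho(g)}$. On the other hand, in our game every $T_{g,\rho(g)}$ core blocks the output. If $\rho$ exists in at least $s/2$ clusters, the blocking probability is at least $sdp/2=\varepsilon$.

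Take $m=\lfloor\frac{\ln d}{4p}\rfloor$, which has the claimed order because $sd\ge n/12$. View the sample as the start of an infinite i.i.d. sequence. Let $M_1,M_2$ be Poisson variables with means $m/2$ and $3m/2$, independent of each other and of the sequence. For large $C$, we have $M_1\le m\le M_1+M_2$ with probability at least $\frac34$.

Call $(g,r)$ *good* if $X_{g,r}$ occurs among the first $M_1$ draws and $T_{g,r}$ does not occur among the first $M_1+M_2$. By Poisson thinning these events are independent. For large $C$, each has probability at least $(1-e^{-mp/2})e^{-2mp}\ge\frac1{2\sqrt d}$.

In a given cluster, choose $\rho(1),\dots,\rho(d)$ greedily using good pairs. At least $d$ values of $r$ are unused at each step, so this fails with probability at most $de^{-\sqrt d/2}\le\frac18$. By Markov's inequality, it succeeds in at least half of the clusters with probability at least $\frac34$. When also $M_1\le m\le M_1+M_2$, these injections are valid for the actual sample. Both events hold together with probability at least $\frac12$. □

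## 5 Conclusions and Future Work

For $n\ge2$ and $\varepsilon,\delta\le\frac18$, stabilizing Top Responsive games with informative representation takes $\Theta(\frac1\varepsilon(n+\log\frac1\delta))$ samples. Up to constants, the answer is the same for the core and the strict core, for efficient and unbounded algorithms, and for $\mathcal B$-games and the full class. The last equivalence holds even though $\mathcal B$-games are PAC learnable and Top Responsive games are not [15].

Our analysis uses the second half of the sample to decide which atoms to form. We do not know whether Algorithm 1 remains optimal when run with $\mathcal A=\mathcal S$. It would also be interesting to find the optimal rate when comparisons of choice sets are noisy, and to determine which other PAC stabilizable classes can avoid the logarithmic cost of general consistent solvers.
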